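# Approximating Matchings and Moat Packings from a Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger and Pulleyblank gave a heuristic for minimum-length perfect matching, with no proved ratio, that takes $O(n\log n)$ time once a minimum spanning tree is known. For fixed $\varepsilon>0$ and Euclidean points in fixed dimension, we obtain the ratio $1+\varepsilon$ in $O(n\,\alpha(n))$ time once the tree is known, where $\alpha$ is the inverse Ackermann function. For general metrics we obtain this ratio in $O(n^2)$ time, which is optimal among deterministic algorithms even if the tree is given. For the shortest-path metric of a graph with $m$ edges, we construct in $O(m\,\alpha(m,n))$ time a matching and a moat packing whose values differ by at most $\varepsilon$ times the length of the tree. The algorithms are deterministic and run on a random access machine with rounding. Their constants are exponential in a power of $1/\varepsilon$.

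**Key Words.** Matching, Approximation scheme, Moat packing, Minimum spanning tree, $T$-join.

## 1. Introduction

Let $V$ be a set of $n$ points, $n$ even, with distances $d(u,v)$ that satisfy the triangle inequality. A *perfect matching* is a partition of $V$ into pairs, and its length is the sum of the distances within the pairs. We write OPT for the minimum length of a perfect matching and $W$ for the length of a minimum spanning tree.

Edmonds (1965) showed that OPT can be computed in polynomial time. The scaling method of Gabow and Tarjan (1991) attains the ratio $1+\varepsilon$ in about $n^{2.5}$ steps. The method of Goemans and Williamson (1995) attains the ratio 2 and also supplies a dual solution. It can be run in $O(n^2)$ time (Gabow and Pettie, 2002). Duan and Pettie (2014) approximate a *maximum*-weight matching in linear time, but the usual transformation to our problem does not preserve ratios.

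More is known for Euclidean problems. In the plane, Varadarajan (1998) computes OPT in $O(n^{1.5}\log^5n)$ time. Varadarajan and Agarwal (1999), following Arora (1998), attain $1+\varepsilon$ by a Monte Carlo algorithm in $O(\varepsilon^{-3}n\log^6n)$ time. Within $O(n\log n)$ time, Rao and Smith (1998) obtain a constant ratio with randomization, and Hougardy and Tammemaa (2024) obtain the ratio $O(n^{0.206})$ in the plane without it.

Jünger and Pulleyblank (1995) start from a minimum spanning tree. Their main result, Theorem 2.3, is that their heuristic DUST then finishes in $O(n\log n)$ time. They also derive from Kruskal's algorithm a packing of disks and moats, which bounds OPT from below. The quality of both constructions is assessed by experiment only.

We improve the running time and prove guarantees. In Section 4 we treat any connected graph with $m$ edges of nonnegative length, under shortest-path distances. We construct a matching and a moat packing with gap at most $\varepsilon W$ in $O_\varepsilon(m\,\alpha(m,n))$ time (Theorem 4.2). Sections 2 and 3 supply the tools.

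In Section 5 we deduce our main result (Theorem 5.3). A perfect matching of length at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $O_\varepsilon(n\,\alpha(n))$ time after the tree for Euclidean points in fixed dimension, and in $O_\varepsilon(n^2)$ time for every metric. In Section 6 we show that the last bound is optimal for deterministic algorithms. We also show that, for general metrics, the best deterministic ratio attainable in the time allowed to DUST is $\Theta(\sqrt{n/\log n})$.

The symbol $O_\varepsilon$ hides a factor $2^{(1/\varepsilon)^{O(1)}}$, so we make no claim of practicality. The guarantee for the packing is additive. We charge unit time for evaluating a distance, for arithmetic, for rounding to an $O(\log n)$-bit integer, and for the usual word operations on such integers. The factor $\alpha$ comes from union-find (Tarjan, 1975) and from minimum spanning trees (Chazelle, 2000).

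## 2. Moat Packings and Reductions

A *network* is a connected multigraph with edge lengths $c\ge0$ and an even set $T$ of *terminals*. We write $d$ for its shortest-path distance, and $x^+=\max(x,0)$. A *join* is an edge set whose nodes of odd degree are exactly the terminals. A spanning tree contains exactly one join. In linear time we can remove the cycles from a join and split the rest into paths, which gives a perfect matching of $T$ of no greater length.

A *moat packing* is a nested family of node sets, each containing an odd number of terminals and each having a nonnegative *width*. The sets separating the ends of any edge $e$ must have total width at most $c(e)$. The sum of all widths is the *value* of the packing, and it is a lower bound on the length of every perfect matching of $T$.

It is convenient to represent packings by maps into trees. Take a rooted tree with edge lengths, regarded as a continuum, with an infinite ray leading upward from the root. A *layout* is a map $f$ from the nodes to the points of such a tree that does not increase distances. A point of the tree is *odd* if an odd number of terminals is mapped to it or below it. The *value* $|f|$ is the total length of the odd points.

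If $J$ is a join, each odd point lies on the tree path from $f(u)$ to $f(v)$ for some $uv\in J$. Hence:

(2.1) $|f|\le c(J)$. If equality holds, then for every $uv\in J$ this path has length $c(uv)$, and all but finitely many of its points are odd.

Our algorithm stores only the *heights* $\pi(v)$ of the points $f(v)$, measured upward from an arbitrary zero. These suffice, as the next lemma shows. For $\pi=0$ its construction gives the bound of Jünger and Pulleyblank. The use of level sets of a potential to pack odd cuts is due to Sebő (1990).

**LEMMA 2.1.** *Suppose that the lengths, and the heights of a layout $f$, are $O(\log n)$-bit integer multiples of a common unit. From them a moat packing of value at least $|f|$ can be computed in $O(m\,\alpha(m,n))$ time.*

PROOF. Give the edge $uv$ the key $\kappa=(\pi(u)+\pi(v)+c(uv))/2$. This is at least the height of the lowest common ancestor of $f(u)$ and $f(v)$. Let $\Gamma_t$ consist of the nodes of height at most $t$ and the edges of key at most $t$. Give a set with an odd number of terminals, as its width, the measure of those $t$ for which it is a component of $\Gamma_t$.

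These sets are nested. Those separating $u$ from $v$ have total width at most $(\kappa-\pi(u))+(\kappa-\pi(v))=c(uv)$. Each component of $\Gamma_t$ is mapped below a single point of height $t$. Thus every odd point of height $t$ has its own odd component, and the value is at least $|f|$.

To compute the family, find a minimum spanning tree for the keys, radix sort its edges, and merge along them in order. □

The next lemma removes negative radii from a dual solution. Jünger and Pulleyblank do this for optimal solutions in their Theorem 3.1.

**LEMMA 2.2.** *Let $w_S\ge0$ be given on a nested family of odd subsets of $T$, and put $\lambda(u,u')=\sum_{S\ni u,u'}w_S$. Let $r:T\to\mathbf R$ satisfy*
$$r(u)+r(u')-2\lambda(u,u')\le d(u,u')\qquad(u\ne u').\tag{2.2}$$
*Then there is a layout $g$ with $|g|\ge\sum_ur(u)-\sum_S(|S|-1)w_S$ in which each node $v$ lies at depth $\hat r(v)=\max_{u\in T}(r(u)-d(u,v))^+$ below the root.*

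PROOF. Form the rooted tree of the family, with an edge of length $w_S$ above each set $S$. Put $x_u=r(u)-\sum_{S\ni u}w_S$ and $a_u=(-x_u)^+$. Hang an edge of length $x_u^+$ below the smallest set containing $u$, or below the root if there is none. Call its lower end $f(u)$. This point has depth $r(u)+a_u$, and $f$ has value $\sum w_S+\sum x_u^+$.

For $u\neq u'$, ancestors of $f(u)$ and $f(u')$ at depths $y$ and $y'$ are at distance
$$\max\{|y-y'|,\;y+y'-2\lambda(u,u')\}.\tag{2.3}$$

Let $g(v)$ be the ancestor at depth $\hat r(v)$ of $f(u)$, where $u$ attains the maximum defining $\hat r(v)$. Consider nodes $v,v'$ with maximizers $u,u'$. We have $|\hat r(v)-\hat r(v')|\le d(v,v')$. If $u=u'$ or one of the depths is zero, this bounds the distance from $g(v)$ to $g(v')$. Otherwise (2.2) bounds the second term of (2.3) by $d(u,u')-d(u,v)-d(u',v')\le d(v,v')$. So $g$ is a layout.

We claim that $g(u)$ is within $a_u$ of $f(u)$ for every terminal $u$. Since $\hat r(u)\ge r(u)$, this holds if $g(u)$ is an ancestor of $f(u)$. Otherwise, for some $u'\ne u$,
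$$r(u)\le\hat r(u)=r(u')-d(u,u')\le2\lambda(u,u')-r(u).$$
As $\lambda(u,u')\le r(u)+a_u$, both terms of (2.3) are at most $a_u$, which proves the claim.

Moving the image of a terminal changes the value by at most the distance moved. Therefore $|g|\ge\sum w_S+\sum x_u$, which is the asserted bound. □

Edmonds's algorithm, applied to $T$ with distances $d$, gives such $r$ and $w$ for which the bound equals the minimum length of a join. They are half-integral when the lengths are integral (see Cook *et al.*, 1998, Chapter 5). So a join and a layout of equal value can be constructed in polynomial time. We call this *solving exactly*.

A *solution* consists of a join $J$ and the heights of a layout $f$. Its *gap* is $c(J)-|f|$. Replacing one network by another is a *reduction with loss $\gamma$* if every solution of the new network can be converted into a solution of the old one whose gap is larger by at most $\gamma$. Time bounds for reductions include this conversion, and joins are always kept acyclic.

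For example, contracting a forest of length $\gamma$ is a reduction with loss $\gamma$. Here a contracted node is a terminal if it contains an odd number of terminals. We need two further reductions.

**LEMMA 2.3.** *Let $Q$ be a connected subnetwork with integer lengths that meets the rest of the network only in two nodes $a,b$. Then $Q$ can be replaced without loss by an edge $ab$ of integer length $\rho\le d_Q(a,b)$, possibly changing whether $a$ and $b$ are terminals. The time is linear in the number of edges of $Q$ plus a polynomial in its number of nodes.*

PROOF. Let $T^\circ$ be the set of terminals of $Q$ other than $a,b$. Two sets $S_0,S_1\subseteq\{a,b\}$ make $|T^\circ\cup S_i|$ even. Let $J_i$ be a minimum join of $Q$ for the terminals $T^\circ\cup S_i$, numbered so that $\rho=c(J_1)-c(J_0)\ge0$. Adding a shortest path modulo 2 shows that $\rho\le d_Q(a,b)$.

Replace $Q$ by an edge $e=ab$ of length $\rho$, and take $(T\setminus T^\circ)\triangle S_0$ as the terminals. To convert a join, replace $e$ by $J_1$ if $e$ is used, and add $J_0$ otherwise. In either case its length grows by $c(J_0)$.

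To convert a layout, solve $Q+e$ exactly for the terminals $T^\circ\cup S_1$, obtaining a layout $g$. The join $J_0+e$ is optimal there. By (2.1), the path $P$ from $g(a)$ to $g(b)$ has length $\rho$ and consists of odd points. The subtrees hanging from $P$ therefore contain odd points of total length $c(J_0)$. Moreover, if the terminals $T^\circ\cup S_1$ are projected onto $P$, they cancel in pairs except for one at each end. Modulo 2, the projection of $T^\circ$ thus equals that of $S_0$.

Let $f$ be a layout of the reduced network, with heights $\pi$. Map $P$ at unit speed onto the walk that rises from $f(a)$ to height $(\pi(a)+\pi(b)+\rho)/2$ and then descends to $f(b)$. Hang the subtrees below the images of their points of attachment. No distance increases, and the old odd points stay odd. We obtain a layout of value $|f|+c(J_0)$.

If $g(v)$ is at distance $y$ from $P$ and projects to the point at distance $x$ from $g(a)$, then $v$ receives the height $\min\{\pi(a)+x,\ \pi(b)+\rho-x\}-y$. So only the heights of $f$ are needed. □

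The other reduction disposes of all short edges at once. It uses the following result of Duan and Pettie (2014).

(2.4) Let a graph have integer weights $\omega\in[1,U]$, and let $\theta\le1/4$ be a power of two. In $O((n+m)\theta^{-1}\log2U)$ time one can find a matching $M$, numbers $y_u\ge0$, and numbers $z_S\ge0$ on a nested family of odd sets, all multiples of $\theta/2$, such that
$$y_u+y_v+\sum_{S\ni u,v}z_S\ge\omega(uv)\ \text{ for all edges},\qquad \sum_uy_u+\sum_S\tfrac{|S|-1}2z_S\le\omega(M)+O(\theta Un).$$

This is their relaxed complementary slackness at termination (Property 2 of the preprint), after $\theta/2$ is added to every $y_u$.

**LEMMA 2.4.** *Let a network have $n$ nodes and integer lengths $c$. Suppose that every node is within distance $\Delta\ge1$ of a given set $Z_0$ of $h$ nodes. Let $(c-3\Delta)^+\le c'\le(c-2\Delta)^+$, and let $\theta\le 1/4$ be a power of two. Then replacing $c$ by $c'$ is a reduction with loss $O(\Delta(h+\theta n))$. Given the $m_0$ edges with $c'=0$, it takes $(\Delta/\theta)^{O(1)}(n+m_0)$ time.*

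PROOF. Let $H_0$ be the graph of these $m_0$ edges. It contains every edge with $c\le2\Delta$, and its edges have $c\le3\Delta$.

We first enlarge $Z_0$ to a set $Z$, in the manner of Thorup and Zwick (2001). Let $\nu=\theta^{-2}$. Let $K(u)$ consist of $\nu$ nodes nearest to $u$ in $H_0$ under the lengths $c$, or of the whole component of $u$ if that is smaller. To find these sets, we need only the shortest edges from each node to $\nu$ distinct neighbors.

Scan the nodes, and take a node into $Z$ if it lies in at least $1/\theta$ sets $K(u)$ of size $\nu$ that are not yet hit. This takes at most $\theta n$ nodes and leaves at most $n/(\theta\nu)=\theta n$ such sets unhit. Take a node from each of them. Finally take the at most $n/\nu$ nodes that lie in more than $\nu^2$ sets $K(u)$. Thus $|Z|\le h+3\theta n$.

Put $p(u)=d(u,Z)\le\Delta$ and $B(u)=\{v:d(u,v)<p(u)\}$. Then $B(u)\subseteq K(u)\setminus Z$, so every node lies in at most $\nu^2$ sets $B(u)$. For distinct terminals define
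$$\omega(uu')=p(u)+p(u')-d(u,u').$$
If this is positive, a shortest path from $u$ to $u'$ contains an edge of $H_0$ from $B(u)$ to $B(u')$. Hence there are $O(\nu^4m_0)$ positive pairs, and we can list them together with their shortest paths. Apply (2.4) to the graph of these pairs.

Let $J_0$ be the sum modulo 2 of shortest paths for the pairs of $M$ and shortest paths from the unmatched terminals to $Z$. It lies in $H_0$, it has the correct degree parity outside $Z$, and $c(J_0)\le\sum_{u\in T}p(u)-\omega(M)$.

The numbers $r(u)=p(u)-y_u$ and $w_S=z_S/2$ satisfy (2.2). For pairs with $\omega\le0$ this follows from $r\le p$. Lemma 2.2 gives a layout $g$ of depth at most $\Delta$ with $|g|\ge c(J_0)-O(\theta\Delta n)$. Its depths $\hat r$ can be computed from the sets $B(u)$.

Now let $J',f'$ be a solution for $c'$. The map $f'$ is constant on each component of $H_0$. Below the image of each component hang a separate copy of the tree of $g$, and map the component into that copy by $g$. Edges of $H_0$ are not stretched. The ends of any other edge are mapped at most $c'+2\Delta\le c$ apart. An odd point of $g$ is odd in at least one copy. So we have a layout of value at least $|f'|+|g|$, whose heights are those of $f'$ minus $\hat r$.

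For the join, contract the components of $H_0$ and remove the cycles from $J'$, leaving $J''$. There are at most $h$ components, so $|J''|<h$ and $c(J'')\le c'(J')+3\Delta h$. The set $J_0\cup J''$ has wrong parity only in $Z$ and at ends of $J''$, and it does so at an even number of nodes of each component.

Extend a shortest-path forest rooted at $Z$ to a spanning forest of $H_0$, using fewer than $|Z|$ further edges. Correct the parities within this forest. The correction uses only the further edges, the paths from their ends to $Z$, and the paths from the ends of $J''$ to $Z$. Its length is $O(\Delta|Z|)$, and the bound on the loss follows. □

## 3. Straightening a Spanning Tree

Lemma 2.4 is too costly for a long thin network, where $\Delta h$ is comparable with $W$. Such parts will be handled by Lemma 2.3. To locate them we view the spanning tree at coarser and coarser scales. Wherever the network does not resemble a path, the tree becomes shorter at the next scale, and this limits the number of such places. Potential arguments of this kind were developed for light spanners by Chechik and Wulff-Nilsen (2018) and by Le and Solomon (2021).

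A *skeleton of scale $s$* consists of a partition of the nodes into *cells*, a tree $\tau$ on the cells, and a *center* for each cell. A center is a point of the network, possibly inside an edge. Every node must be within $3s$ of the center of its cell, and the centers of adjacent cells must be within $s$ of each other. We write $|\tau|$ for the number of edges of $\tau$, and we measure distance in $\tau$ by counting edges.

Fix an integer $A\ge1$. A *chord* from a cell $X$ to a cell $Y$ has an integer size $\lambda\in[1,A]$ such that their centers are within $\lambda s$, while their distance in $\tau$ exceeds $\lambda$. The *ball* of $X$ consists of the cells within distance $A+1$ of $X$ in $\tau$. We call $X$ *plain* if all cells of its ball have degree two.

**LEMMA 3.1.** *Let a skeleton $\tau$ of scale $s$ have $t$ leaves, and let one chord be given from each of $q$ cells. Let $L\ge A+4$ be an integer. In $O(A^2(|\tau|+1))$ time we can merge cells to obtain a skeleton $\tau'$ of scale $Ls$ such that, with $\delta=|\tau|-L|\tau'|$:*

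(i) *$q+t=O(A\delta)$, and at most $\delta$ chords are used.*

(ii) *Each new cell is connected by edges of $\tau$ and used chords. Each edge of $\tau'$ comes from an edge of $\tau$ or a used chord.*

(iii) *If $|\tau'|\ge1$, a new cell containing $x$ old cells and $y$ ends of used chords has $x+Ay\ge L$.*

*The algorithm does not need to know the centers, and the condition on centers is required only of the chords that it uses.*

PROOF. We may assume $|\tau|\ge1$. The tree consists of at most $2t$ paths whose inner cells have degree two. So $O(At)$ cells are not plain.

Consider the chords from plain cells. Say that a chord from $X$ to $Y$ *conflicts* with another from $X'$ if the ball of $X'$ contains $Y$ or meets the ball of $X$. Each chord conflicts with $O(A)$ others. We can therefore choose greedily $q'$ chords with no conflict in either direction, where $q=O(A(t+q'))$. These are the used chords.

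Insert each used chord into $\tau$ as a path of $\lambda$ edges, with new *virtual* inner nodes. If $Y$ is in the ball of $X$, delete the old path between them. Here and below, deleting a path means deleting its edges and inner nodes.

Suppose that $q''$ used chords remain. For each of them, the ball of $X$ consists of two arms of $A+1$ edges. Deleting all $2q''$ arms would leave a forest, since each such $X$ would hang by its chord alone. So we can delete exactly $q''$ arms and be left with a tree $\tilde\tau$. It has at most $|\tau|-q'$ edges and at least $t-q'$ leaves.

Root $\tilde\tau$ at an old cell. Select the root, and every node whose depth is a multiple of $L$ and which has a descendant $L+1$ levels below it. Assign each node to its nearest selected ancestor, possibly itself. That ancestor is at most $2L$ levels up. Assign each deleted cell to the same class as the cell $X$ in whose ball it lay. The classes give the new cells, and contracting them in $\tilde\tau$ gives $\tau'$.

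Place centers for the virtual nodes evenly along a shortest path between the centers of the ends of their chord. Give each class the center of its selected node. Adjacent centers are then within $Ls$. Every node of the network is within $(3+A+1+2L)s\le3Ls$ of its new center.

From each selected node other than the root, follow $L$ edges toward a deepest descendant. These paths are edge-disjoint and avoid the edges above the leaves. Hence $\delta\ge q'+\frac12(t-q')^+$, which gives (i).

An inserted path is monotone in depth and has fewer than $L$ edges, so it crosses at most one boundary between classes. This gives (ii). It also shows that each virtual node is in the same class as an end of its chord. If $|\tau'|\ge1$, every class has at least $L$ nodes of $\tilde\tau$, and (iii) follows. In particular, no new cell is empty. □

Our first application concentrates the long edges on few nodes. Let $\ell(v)$ be the greatest length of an edge at $v$, and let $0<\eta\le1/4$.

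**LEMMA 3.2.** *Let $G'$ have $m$ edges with lengths in $\{1,\dots,N\}$, and a spanning tree $\tau_0$ of $N$ unit edges. In $O_\eta(m\,\alpha(m,N))$ time we can construct a network $G^*\supseteq\tau_0$ on the same nodes, with at most $m$ edges and positive integer lengths, such that*
$$d_{G'}\le d_{G^*}\le(1+\eta)d_{G'}\qquad\text{and}\qquad\sum_v\ell(v)\le\eta^{-O(1)}N\ \text{ in }G^*.$$

PROOF. Let $a$ be the least power of two with $a\ge25/\eta$. Put $A=2a+18$ and $L=4a$. Start $G^*$ with the edges shorter than $aL$. Every other edge has a *scale*, namely the power of two $s\ge L$ with $as\le c<2as$.

For each integer $0\le j<\log_2L$, we treat the scales $2^jL,2^jL^2,\dots$ in turn, maintaining a skeleton of the current scale in the growing network $G^*$. The first is obtained from $\tau_0$ by Lemma 3.1, with no chords and with ratio $2^jL$.

At scale $s$, fix a representative node in each cell. Let $uv$ be an edge of this scale with ends in $X$ and $Y$, and put $\lambda=\lceil c(uv)/s\rceil+18\le A$. If $X$ and $Y$ are within distance $\lambda$ in $\tau$, omit the edge. Otherwise join their representatives by an edge of length $c(uv)+12s$.

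Cells have diameter at most $6s$, so $d_{G'}\le d_{G^*}$ remains true. In both cases $d_{G^*}(u,v)\le c(uv)+25s\le(1+\eta)c(uv)$.

In the second case we also have a chord of size $\lambda$ in each direction. Pass to the next scale by Lemma 3.1, with one chord from each of the $q$ cells that received an edge. At this scale $\sum\ell(v)$ grew by at most $qAs=O(A^2s\delta)$. Since $s\delta$ is the decrease of $s|\tau|$, which starts at $N$, these terms sum to $O(A^2N)$ for each $j$.

Cells are maintained by union-find, and their number falls geometrically. □

For the second application we work in $G^*$ with $A=7$ and $L=16$. We construct skeletons $\tau_i$ of scale $s_i=16^i$, starting from $\tau_0$. At *level* $i$ we use the following terms.

- An edge is *short* if $c\le s_i$, and *long* otherwise.
- A short edge is *wild* if the cells of its ends are more than 7 apart in $\tau_i$.
- A cell is *busy* if it is not plain, or if it contains an end of a long or wild edge.

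A wild edge is a chord of size 7. We obtain $\tau_{i+1}$ from Lemma 3.1, supplying one wild edge from each plain cell that has one. Thus all used chords and all edges of the $\tau_i$ are edges of $G^*$. Let $b_i$ be the number of busy cells, and let $w_i=s_i|\tau_i|$, so that $N=w_0\ge w_1\ge\cdots$.

**LEMMA 3.3.** *We have $\sum_{s_i\le N}s_ib_i\le\eta^{-O(1)}N$. These levels and their busy cells can be computed in $O(m\,\alpha(m,N))$ time.*

PROOF. By Lemma 3.1(i), the number of cells that are not plain or meet a wild edge is $O(1+(w_i-w_{i+1})/s_i)$. These cells contribute $O(N)$ to the sum. The other busy cells contribute at most $\sum_v\sum_{s_i<\ell(v)}s_i\le2\sum_v\ell(v)$.

Each cell keeps the largest value of $\ell$ on its nodes and a list of its short edges. Lists are concatenated when cells merge. At a plain cell we scan the list until a wild edge appears. We permanently delete each entry that is a loop or leads to the same cell as an earlier entry. At most 15 scanned entries survive, so there are $O(m+N)$ union-find operations in all. □

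We shall use the same skeletons after the lengths have been changed.

(3.1) Let a network have the cells of level $i$ as its nodes. Suppose that it contains the edges of $\tau_i$ with lengths at most $s_i$, and every chord $e$ used at a level $l\ge i$ with length at most $\max\{c(e),7s_i\}$. Then each $\tau_l$ with $l\ge i$ is a skeleton of scale $s_l$ in this network, for suitable centers.

Indeed, at level $i$ the nodes serve as centers, and the used chords have length at most $7s_i$. At a level $l>i$ they have length at most $s_l$. In both cases the centers of their ends are within $7s_l$, so Lemma 3.1 applies inductively.

## 4. A Primal and Dual Algorithm

We now solve the problem on $G^*$ in stages. Each stage replaces the thin parts by single edges and applies Lemma 2.4 to what is left. Throughout, $c$ denotes length in $G^*$.

The levels at which stages end are chosen by shifting, as in Baker (1994). Let $k=\eta^{-O(1)}$ be a sufficiently large integer. Consider the levels $i\ge k$ with $s_i\le N$. By Lemma 3.3, those in some residue class modulo $k$, say $i_1<\dots<i_r$, satisfy
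$$\sum_{j=1}^r s_{i_j}b_{i_j}\le\eta^2N.\tag{4.1}$$
Put $i_0=0$. The ratios of consecutive scales $s_{i_j}$ lie between $16^k$ and $16^{2k}$. Level $i_r$ has at most $16^{2k}+1$ cells.

We construct networks $G_0=G^*,G_1,\dots,G_r$. Write $i=i_j$ and $s=s_i$. The nodes of $G_j$ are the cells of level $i$, and its edges are edges of $G^*$, possibly loops. Its lengths are multiples of $s$. With $\varphi_s(x)=s(\lfloor x/s\rfloor-13)^+$, we maintain the following properties, in which "short" and "long" refer to $c$ at level $i$.

(4.2) $G_j$ contains every long edge $e$. Its length is $c(e)$ if $j=0$, and $\varphi_s(c(e))$ otherwise.

(4.3) $G_j$ contains the edges of $\tau_i$, with lengths at most $s$, and all chords used at levels $\ge i$. Its short edges have length at most $7s$. If $j\ge1$, there are $O(N/s)$ of them.

These hold for $G_0$. They imply that (3.1) applies to $G_j$, and that the length of each edge of $G_j$ differs from $c$ by at most $14s$.

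Fix $j<r$. Write $i'=i_{j+1}$, $D=s_{i'}$, $\tau=\tau_{i'}$ and $\sigma=w_i-w_{i'}$. For the rest of the stage, cells and the terms short, long and busy refer to level $i'$.

Define the *mass* $\mu(X)$ of a cell as follows. Count $s$ for each node of $G_j$ in $X$. For $i\le l<i'$, count $7s_l$ for each end in $X$ of a chord used at level $l$. By (3.1) and Lemma 3.1(ii):

(4.4) In $G_j$, the nodes of $X$ are within $6D$ of each other and are spanned by a tree of length at most $\mu(X)$. The edges of $\tau$ belong to $G_j$ and have length at most $D$.

By Lemma 3.1(i), the total mass is at most $w_i+s+14\sigma\le16N$. The number of cells is $w_{i'}/D+1$, so $\sum_X(\mu(X)-D)\le15\sigma$. If there is more than one cell, then induction with Lemma 3.1(iii) gives $\mu(X)\ge D$ for every $X$. Call $X$ *heavy* if $\mu(X)>D/\eta$, and *light* otherwise. In all cases:

(4.5) Any $h$ cells have total mass at most $hD+15\sigma$. At most $30\eta\sigma/D$ cells are heavy.

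**Procedure STAGE**

*Input:* $G_j$. *Output:* $G_{j+1}$.

1. The cells that are not busy form paths in $\tau$. Walk along each path. Mark a cell whenever the mass accumulated since the last mark, including that cell, exceeds $2^jD/\eta^2$. A *run* is a maximal path of cells that are neither busy nor marked.

2. In each run, find the first and the last group of seven consecutive light cells. If they exist and some cell lies between them, call them *gates*, and call the cells between them a *tube*. Every cell outside the tubes is a *hub*.

3. Contract each gate to one node, along a spanning tree supplied by (4.4).

4. For each tube, let $Q$ be formed by the edges with an end in the tube. Replace $Q$ by an edge between the two gate nodes, using Lemma 2.3. Call the resulting network $H$.

5. Give each edge $e$ of $G^*$ in $H$ the length $\varphi_D(c(e))$. Give each edge created in Step 4, of length $\rho$, the length $\varphi_D(\rho)$. Call the result $H'$. This step is carried out by Lemma 2.4.

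6. Form $G_{j+1}$ on the cells, with the following edges.

   (a) The long edges, with their lengths in $H'$.

   (b) Certain short edges between hubs, with length zero: those of $\tau$, those used as chords at levels $\ge i'$, and a spanning forest of the graph that the short edges of $G_j$ form on the hubs.

   (c) For each tube, the path of $\tau$ from gate to gate. If the gate nodes are within $12D$ in $H$, its edges have length zero. Otherwise they have lengths $0$ or $D$, summing to $\varphi_D(\rho)$.

   (d) The chords used at levels $\ge i'$ that have an end in a tube. Each has the length of the path of $\tau$ between its ends.

   A hub outside the gates is a terminal if it contains an odd number of terminals of $H$. If a gate node is a terminal of $H$, one of its seven cells becomes a terminal.

**LEMMA 4.1.** *STAGE is well defined and preserves (4.2) and (4.3). It is a reduction with loss $O(Db_{i'}/\eta+2^{-j}\eta N+\eta\sigma)$.*

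PROOF. Let $b'$ be the number of busy or marked cells. Then $Db'\le Db_{i'}+16\cdot2^{-j}\eta^2N$, and there are at most $b'$ runs. Each gate is spanned by a tree of length $O(D/\eta)$, so Step 3 loses $O(Db'/\eta)$.

The cells of a tube are not busy. An edge with an end in a tube is therefore short and not wild, and its other end lies in the tube or in one of its gates. By (4.4), $Q$ is connected. So Lemma 2.3 applies, with $s$ as the unit of length, and Step 4 loses nothing.

Steps 3 and 4 increase no distance between surviving nodes. Thus the nodes of each hub are within $6D$ of each other in $H$.

Let $h$ be the number of hubs. In the part of a run outside its gates and tube, all but $O(1)$ groups of seven consecutive cells contain a heavy cell. By (4.5), $Dh=O(Db'+\eta\sigma)$, and $H$ has at most $(hD+15\sigma)/s$ nodes.

We have $(x-14D)^+\le\varphi_D(x)\le(x-13D)^+$ and $14s\le D$. So Step 5 changes each length $x$ of $H$ to a value between $(x-18D)^+$ and $(x-12D)^+$. Apply Lemma 2.4 in units of $s$, with $\Delta=6D/s$ and with one node of each hub in $Z_0$. Let $\theta$ be the largest power of two not exceeding $16^{-2k}\eta$. The loss is
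$$O\bigl(Dh+\theta(D/s)(hD+15\sigma)\bigr)=O(Db'+\eta\sigma).$$

Next we show that Step 6(c) is possible. Let the path have $t$ edges, and suppose that the gate nodes $a,b$ are more than $12D$ apart in $H$. They are then also more than $12D$ apart after Step 3. In that network, walk from $a$ to $b$ through the centers of the $t+1$ cells of the path. This walk has length at most $(t+6)D$ and stays within $4D$ of the nodes of $Q$.

Each point of the walk outside $Q$ is consequently within $4D$ of $a$ or of $b$, and no point is within $4D$ of both. So every excursion from $Q$ returns to the node at which it left. Removing the excursions gives $\rho\le d_Q(a,b)\le(t+6)D$, whence $\varphi_D(\rho)\le tD$.

Step 6 loses nothing. The edges in (d) may be replaced by paths of equal length, and then each path in (c) acts as a single edge. In $H'$, the nodes of each hub are connected by edges of length zero, and so are any two gate nodes that were within $12D$ in $H$. The two networks therefore coincide, up to loops, once their edges of length zero are contracted. Such a contraction preserves solutions and gaps in both directions.

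Finally, the ends of long edges lie in busy cells, so these edges survive and (4.2) holds. The paths in (d) have at most seven edges. At most $|\tau|\le N/D$ chords are used at levels $\ge i'$, by Lemma 3.1(i). This gives (4.3). □

**THEOREM 4.2.** *Let $G$ be a connected graph with $n$ nodes, $m$ edges, nonnegative lengths, and a minimum spanning tree of length $W$. Let $T$ be an even set of nodes and let $0<\varepsilon<1$. In $O_\varepsilon(m\,\alpha(m,n))$ time we can deterministically construct a perfect matching of $T$ and a moat packing such that the length of the matching, in shortest-path distances, exceeds the value of the packing by at most $\varepsilon W$.*

PROOF. If $W=0$, use the join in the tree. Otherwise let $\eta$ be a small constant multiple of $\varepsilon$, and put $\xi=\eta W/n$. Delete the edges longer than $W$, which changes no distance. Replace each remaining length $x$ by $\lfloor x/\xi\rfloor+1$, and subdivide the tree into unit edges. This gives a network $G'$ as in Lemma 3.2, with $N\le2n/\eta$ and hence $\xi N\le2W$.

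Construct $G^*$ and its levels, run STAGE for $j=0,\dots,r-1$, and solve $G_r$ exactly. Convert the solution back to $G^*$. The values of $\sigma$ sum to at most $N$. So, by Lemma 4.1 and (4.1), the gap is $O(\eta N)$.

All heights are multiples of $\theta/4$, and they differ by at most $N$. Lemma 2.1 therefore gives a packing for $G^*$. The join gives a matching of $T$ whose length in $G$ is at most $\xi$ times the length of the join.

Divide the widths by $1+\eta$. This makes the packing feasible for $G'$ and costs at most $\eta N$, since its value is at most $N$. Restrict the sets to the nodes of $G$ and combine equal ones, leaving at most $2n$ sets. Replace each width $w$ by $\xi(w-1)^+$. The sets separating the ends of an edge of original length $x$ now have total width at most $\xi\lfloor x/\xi\rfloor\le x$. The final gap is $\xi\cdot O(\eta N+n)=O(\eta W)$.

It remains to bound the time. The lengths in (4.2) are evaluated only when they are needed. Stage $j$ examines the nodes of $G_j$, its edges with $c\le s$, and the edges with $s<c<14D$. Each edge is of the last kind in at most two stages, and its ends are located by union-find. By (4.3) and Lemma 2.4, all this work takes $O_\varepsilon(m\,\alpha(m,n))$ time.

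Stage $j$ has $O(N/D)$ tubes, each with $O_\varepsilon(2^j)$ nodes. Apart from reading their edges, Lemma 2.3 spends $O_\varepsilon(2^{O(j)}N/D)$ time on them. Since $D\ge16^{k(j+1)}$ and $k$ is large, this sums to $O_\varepsilon(N)$.

The network $G_r$ has $O_\varepsilon(1)$ nodes. During the conversion, the join at stage $j$ has $O(N/s)$ edges. We locate their ends by climbing through $O(k(j+1))$ levels, which again takes $O_\varepsilon(N)$ time in total. □

Taking for $T$ the nodes of odd degree in a minimum spanning tree, Christofides' construction gives a traveling salesman tour of ratio $\frac32+\varepsilon$ in the shortest-path metric. The tour is output as a cyclic order, in deterministic time $O_\varepsilon(m\,\alpha(m,n))$. Chekuri and Quanrud (2018) obtain this ratio in randomized time $\tilde O(m/\varepsilon^2+n^{1.5}/\varepsilon^3)$.

## 5. Relative Quality Guarantees

The error $\varepsilon W$ may be much larger than OPT. We therefore split the points into parts whose spanning trees are short, without much increasing the optimum. We use the moat growing of Goemans and Williamson (1995), followed by the prize-collecting clustering of Bateni *et al.* (2011), and we follow their charging arguments. To meet our time bound, we run both procedures in rounds of doubling radius.

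Let $G$ be a connected graph whose lengths are powers of two between $1$ and $n^{O(1)}$. Initially each node is a *cluster*. A rule, specified below, declares each cluster *active* or *inactive*. An inactive cluster stays so until it is merged.

**Procedure GROW**

For $s=\frac12,1,2,\dots$, while some cluster is active:

1. With the clusters contracted, call a cluster *reached* if it is within distance $s$ of an active cluster.
2. *Scan* every edge of length at most $s$ that has an end in a reached cluster. The components formed by the reached clusters and the scanned edges are the *groups* of this round.
3. Merge each group into one cluster.

Let $a_s$ be the number of active clusters at the start of round $s$. Two nodes are *equivalent* if no cluster that is ever inactive separates them. An edge set $E'$ *crosses* a group if, in the contracted graph of Step 1, it contains a path from an active cluster of the group to a cluster outside the group.

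**LEMMA 5.1.** (i) *If $E'$ crosses $x_s$ groups in round $s$, then $\sum_ssx_s\le3c(E')$.*

(ii) *There is a forest $F$ connecting all equivalent nodes with $c(F)\le5\sum_ssa_s$.*

(iii) *If there are $O(\log n)$ rounds and activity can be tested in constant time, then $F$ can be found in $O(m\,\alpha(m,n))$ time.*

PROOF. (i) In round $s$, let each group charge $\min\{c(e),s\}$ to every edge $e$ that leaves one of its reached clusters. A path that crosses the group starts in a reached cluster. Follow it until it first leaves the reached clusters of the group. By then it has used an edge longer than $s$ or arrived at an unreached cluster. In either case it has been charged at least $s$.

The rounds with $s<c(e)$ charge $e$ at most $2c(e)$ in total. A later round that charges $e$ does so once and puts it inside a cluster. So $e$ is charged at most $3c(e)$.

(ii) The members of the groups of round $s$ are spanned by $a_s$ trees of scanned edges, rooted at the active clusters, whose root paths have length at most $2s$. Fewer than $a_s$ further scanned edges connect each group. Over all rounds these edges form a forest that spans every cluster. Let $F$ be the union of its paths between equivalent nodes. No inactive cluster is left by exactly one edge of $F$, because each of these paths has both ends or neither end in that cluster.

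Fix a round. Contract the clusters present at its start, and then its rooted trees. What remains of $F$ is a forest, and all its leaves are among the $a_s$ contracted trees. These therefore have total degree at most $2a_s$. Every edge of $F$ inside a rooted tree lies on the path from the root to one of the edge ends just counted, since otherwise some inactive cluster would be a leaf. So the round contributes at most $2a_s\cdot2s+a_ss$ to $c(F)$.

(iii) In round $s=c(e)$, enter $e$ in the lists of the clusters of its ends. A reached cluster scans and empties its list. Lists are concatenated when clusters merge. Thus each entry is scanned once. A cluster with an empty list needs no work. An active cluster with a nonempty list has either just been formed or just received an entry, so these clusters are found without searching.

For Dijkstra's algorithm in Step 1, keep one first-in first-out queue for each edge length (see Orlin *et al.*, 2010). Store the $O(\log n)$ queue heads in an atomic heap. After linear preprocessing, such a heap supports insertion, deletion and finding the minimum among this many word-size keys in constant amortized time (Fredman and Willard, 1994).

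Two nodes are equivalent exactly when the smallest inactive clusters containing them coincide. An edge of the spanning forest belongs to $F$ exactly when some class has members on both sides of it. This is decided in one traversal, using the least and greatest preorder number of each class. □

**LEMMA 5.2.** *Let $G$ be such a graph on $V$, with $d\le d_G\le4d$. In $O_\eta(m\,\alpha(m,n))$ time we can partition $V$ into even parts whose minimum spanning trees have total length $O(\mathrm{OPT}/\eta)$ and whose optimal matchings have total length $(1+O(\eta))\mathrm{OPT}$.*

PROOF. Let $M^*$ be an optimal matching, and let $E'$ be the union of shortest paths in $G$ for its pairs. Then $c(E')\le4\,\mathrm{OPT}$.

First run GROW with the clusters of odd cardinality active. It stops after $O(\log n)$ rounds. In the contracted graph, each component of $E'$ contains an even number of active clusters. So $E'$ crosses every odd group.

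There are $a_{2s}$ odd groups in round $s$, and $a_{1/2}$ of them in round $\frac12$. By Lemma 5.1, we obtain a forest $F_0$ of length $O(\mathrm{OPT})$. Each equivalence class is an even cluster with some disjoint even clusters removed. Hence every tree of $F_0$ has an even number of nodes.

Contract these trees, give each tree $P$ a *credit* of $c(P)/\eta\ge1$, and run GROW again. Now a cluster is active while its members have credit left. At the end of round $s$, each group pays $s$ from the credits of its members, or all that they have if this is less. The algorithm needs only the total credit of each cluster. For a cluster that has needed no work in some rounds, the payments form a geometric sum, so activity can be tested in constant time. There are $O(\log(n/\eta))$ rounds.

A cluster that is active in round $2s$ paid in full in round $s$. Thus $\sum sa_s\le3c(F_0)/\eta$, and we obtain a forest $F_1$ of length $O(\mathrm{OPT}/\eta)$. The parts are the components of $F_0\cup F_1$. It remains to bound their matchings.

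Call two trees of $F_0$ *linked* if they lie in the same component of $F_0\cup M^*$. Let $\Gamma(P)$ be the last group that draws on the credit of $P$. Call $P$ *bad* if it is linked to a tree outside $\Gamma(P)$, and *good* otherwise.

If $P$ is bad, then $E'$ crosses every group that draws on its credit. By Lemma 5.1(i), the bad trees have total length at most $12\eta\,\mathrm{OPT}$. Any inactive cluster containing $P$ contains $\Gamma(P)$. So two linked good trees are equivalent and lie in the same part.

Match the points of each bad tree among themselves along that tree, and call this matching $M_0$. The paths of $M^*\cup M_0$ pair the points of the good trees, and each path joins linked trees. These pairs, together with $M_0$, form a perfect matching that respects the parts. By the triangle inequality its length is at most $\mathrm{OPT}+2d(M_0)\le(1+24\eta)\mathrm{OPT}$. □

For Euclidean problems we use a theorem of Chan (2008). Consider $n$ points in fixed dimension whose largest and smallest distances have ratio $n^{O(1)}$. In $O_\eta(n)$ time one can construct a *$(1+\eta)$-spanner* for them, that is, a graph on the points with $O_\eta(n)$ edges and $d\le d_G\le(1+\eta)d$.

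**THEOREM 5.3.** *Let $V$ be an even set of $n$ points and let $0<\varepsilon<1$. A perfect matching of length at most $(1+\varepsilon)\mathrm{OPT}$ can be constructed deterministically*

(a) *in $O_\varepsilon(n\,\alpha(n))$ time, if $V$ lies in Euclidean space of fixed dimension and a minimum spanning tree is given;*

(b) *in $O_\varepsilon(n^2)$ time, for every metric.*

PROOF. In case (b), compute the tree by Prim's algorithm. Let $\eta$ be a small constant multiple of $\varepsilon$. We may assume $n\ge1/\eta$, since smaller problems can be solved exactly.

Let $\beta$ be the greatest length of a tree edge that splits $V$ into two odd sets. These edges form the join in the tree, so $\mathrm{OPT}\le n\beta$. Every perfect matching crosses the corresponding cuts, so $\mathrm{OPT}\ge\beta$. If $\beta=0$, the join gives an optimal matching.

Otherwise we make the ratio of the distances polynomial. In case (b), replace the distance $d$ between distinct points by $\min\{d,4n\beta\}+\eta\beta/n$. A matching within a factor 2 of the new optimum uses no truncated distance.

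In case (a), delete the tree edges longer than $n\beta$. The components are even and have diameter at most $n^2\beta$, and an optimal matching respects them. Translate them into a row, with gaps of $5n\beta$ between their bounding boxes. A nearly optimal matching still respects them. Round the points to a grid of side $\eta\beta/n$, and match coincident points in pairs, which is optimal by the triangle inequality.

In both cases the error introduced is $O(\eta\beta)$. Scale so that the least distance is 1. Let $G$ be a 2-spanner in case (a) and the complete graph in case (b), with lengths rounded up to powers of two. Apply Lemma 5.2.

Now apply Theorem 4.2, with accuracy $\eta^2$, to each part. In case (b) use the complete graph, for which $\alpha(m,n)=O(1)$. In case (a) use a $(1+\eta)$-spanner. One call of Chan's algorithm yields all these spanners, after the parts have been translated far apart. The total length of the matchings is at most
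$$(1+O(\eta))\mathrm{OPT}+\eta^2\cdot O(\mathrm{OPT}/\eta)\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

## 6. General Metrics in Subquadratic Time

The time bound for DUST holds for arbitrary distances. We close by determining what can be guaranteed for general metrics when the tree is given and less than quadratic time is available. The upper bound follows the plan of Grigoriadis and Kalantari (1988), who match most points cheaply and solve a small remaining problem accurately.

**THEOREM 6.1.** *Suppose that a minimum spanning tree of an $n$-point metric is given, $n$ even. Let $k\le n/8$ be a positive multiple of 8. The ratio $O(n/k)$ can be attained in $O(n+k^2)$ time. Every deterministic algorithm that evaluates at most $k^2/128$ distances has worst-case ratio $\Omega(n/k)$.*

PROOF. Let $t$ be the least edge length for which the tree edges of length at most $t$ leave at most $k$ odd components. The number of odd components is monotone in $t$. We can thus find $t$ in linear time by repeated median selection, each time contracting the lower half or deleting the upper half of the remaining edges.

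The edges shorter than $t$ leave more than $k$ odd components, at mutual distance at least $t$. Hence $\mathrm{OPT}\ge kt/2$. Set aside one point from each odd component at threshold $t$, and match the other points along the forest. This costs at most $nt\le(2n/k)\mathrm{OPT}$. By the triangle inequality, the points set aside have a perfect matching of length at most $\mathrm{OPT}+nt$. Apply Theorem 5.3(b) to them.

For the lower bound let $g=\lfloor n/2k\rfloor\ge4$, and take a path of $(k-1)g$ unit edges. Put one *special* point at every $g$th node, starting at an end. Put a positive even number of points at each other node, so that there are $n$ points in all. Add a hidden perfect matching of unit edges on the special points.

Let $d$ be the shortest-path distance truncated at $g/2$. (Adding a tiny constant to all distances separates coincident points.) The path gives a minimum spanning tree for every hidden matching, and $\mathrm{OPT}\le k/2$.

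Each distance is determined by whether the two special points nearest to its ends are partners. An adversary answers these questions as follows. All special points are initially *open*. A question about two open points is answered "no." When an open point has received $k/8$ such answers, it is given an open partner not yet refused, and both become closed. Questions involving a closed point are answered truthfully. At most $k/8$ points reach the limit, so at least $3k/4$ stay open and a partner is always available.

Once coincident points are identified, the output matching contains edge-disjoint paths that pair the special points. Consider the graph on the open points whose edges are the pairs neither refused nor paired in this way. Each point is adjacent to at least half of the open points. By Dirac's theorem this graph has a Hamiltonian cycle, and hence a perfect matching. The adversary uses it to complete the hidden matching.

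At least $3k/8$ of the paths now join special points that are not partners, and each such path has length at least $g/2$. The ratio is therefore at least $3g/8$. □

Taking $k$ proportional to $n$ shows that every deterministic algorithm with a constant ratio needs $\Omega(n^2)$ time, even if the tree is given. Taking $k$ proportional to $\sqrt{n\log n}$ gives the ratio $\Theta(\sqrt{n/\log n})$ stated in the Introduction.
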